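\documentclass[onecolumn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\m}{{\boldsymbol{m}}}
\newcommand{\p}{{\boldsymbol{p}}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{{\boldsymbol{s}}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\J}{\boldsymbol{J}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\W}{\boldsymbol{W}}
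\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zp}{\mathbb{Z}_{\geq 0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Derivative matching moment closure: exponential accuracy\\ at small noise and examples of divergence at high order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moments of a nonlinear stochastic system generally obey an infinite hierarchy of equations. Derivative matching closes this hierarchy at a chosen order $M$. We bound the error of the resulting solution and show how far raising $M$ can be trusted. Consider a stochastic differential equation with polynomial and trigonometric coefficients, noise of variance $\eps$, and a deterministic initial state. Assume that the non-angular coordinates of the noise-free trajectory avoid zero and that the moments obey a growth bound. For every $M\le c/\eps$, the closed equations have a solution on a given time interval, and all retained moments have relative error at most $(CM\eps)^M$. A suitable order therefore gives an error exponentially small in $1/\eps$. For autonomous polynomial systems with a globally attracting, linearly stable equilibrium, the bound holds for all time if the assumptions do. These results also hold for reaction networks. Both the rate and the range of orders are sharp up to constants. In particular, for a stable planar quadratic system, every even order $M\ge C/\eps$ either breaks down or returns a mean that is doubly exponentially large in $M$. For a trigonometric system, this happens at every sufficiently large order.
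\end{abstract}

\section{Introduction}

Many questions about a stochastic system in engineering or biology concern only a few of its moments. When the dynamics are nonlinear, the equations for these moments involve further moments. A \emph{moment closure} keeps the moments up to an order $M$ and expresses the others in terms of them \cite{kuehn}. Its user needs to know how large the error is, and whether a larger $M$ will reduce it.

Derivative matching is a closure introduced by Singh and Hespanha for population models and chemical reactions \cite{sh06,sh07,sh11}. They showed that, for large populations, the mismatch in the time derivatives at the initial instant decreases with $M$. This is the basis for the expectation that accuracy can be improved at will by raising the order. Ghusinga, Soltani, Lamperski, Dhople and Singh \cite{source} carried the technique over to stochastic differential equations (SDEs) with polynomial and trigonometric terms. They proved that two derivatives match exactly at a deterministic initial state, and left the error analysis open.

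Earlier error estimates do not settle this question. The bound in \cite{hes05} is conditional on the matching of sufficiently many derivatives and on regularity and stability hypotheses. Grima \cite{grima} found the accuracy of low-order normal closures by a formal large-volume expansion, and the numerical study \cite{ssg} documents unphysical behavior of several closures. Guarantees are available for other methods. These include semidefinite bounds \cite{lgs}, optimized affine closures \cite{ndv}, and the recent convergence theory of Bal, Ma, Zhang and Zhang \cite{bal} for uniformly elliptic diffusions on the torus. That theory requires a closure whose Lipschitz constant is bounded independently of the order. Derivative matching, in contrast, raises moments to powers that grow exponentially with $M$.

We show that derivative matching behaves like an asymptotic series. Let $\eps$ be the noise variance, or the inverse volume of a reaction network. Suppose that the noise-free trajectory avoids the zeros of the state variables and that the moments obey a growth bound. Then the relative error is at most $(CM\eps)^M$ for all $M\le c/\eps$. Stability of the closed equations is proved rather than assumed, and the noise may be degenerate. Under stability assumptions on the noise-free system, the bound extends to exponentially long times or to all times. Beyond orders of size $1/\eps$, the method can fail completely. We exhibit one SDE for which an order $M\approx c/\eps$ is exponentially accurate forever, while every even order $M\ge C/\eps$ either breaks down by time one or returns a mean of at least $\exp(e^{M/2})$.

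The upper bound uses two classical ideas: the exponential ansatz of small-noise theory \cite{fw}, and truncation at an order inversely proportional to the small parameter, as in averaging theory \cite{nei}. The main additional step is a stability estimate for the closed equations, in norms built from finite differences in the moment index.

Section II sets up the moment equations and their closure. Section III proves the error bound. Section IV shows through examples that the bound is sharp and that the closure can diverge. Section V concludes.

{\it Notation:} Vectors and matrices are bold, $\langle\cdot\rangle$ is expectation, and $j=\sqrt{-1}$. We write $|\m|=\sum_i|m_i|$ and use multi-index notation. The $i$th unit vector is $\be_i$, and $\Delta_iH(\m)=H(\m+\be_i)-H(\m)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend on the system and on a finite horizon $T$, but not on $M$, $\eps$ or $t$.

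\section{Moment Dynamics and Their Closure}

Consider a non-explosive SDE in $\mathbb R^n$,
\begin{equation}\label{sde}
d\x=\f(\x,t)\,dt+\sqrt\eps\,\g(\x,t)\,d\boldsymbol w_t,\qquad \x(0)=\x_0,
\end{equation}
with $\x_0$ deterministic. A possibly empty set $\Theta$ of coordinates are angles. Put $z_i=e^{jx_i}$ for $i\in\Theta$ and $z_i=x_i$ otherwise. The moments are
\[
\mu_\m=\langle\z^\m\rangle,\qquad \m\in\Lambda:=\{\m\in\Z^n: m_i\ge0\text{ for }i\notin\Theta\}.
\]
The entries of $\f$ and $\g$ are assumed to be finite linear combinations of the $\z^\m$, $\m\in\Lambda$, with coefficients continuous in $t$. The generator then satisfies
\begin{equation}\label{gen}
\cL\z^\m=\sum_{|\ba|\le d}q_\ba(\m,t)\,\z^{\m+\ba},\qquad q_\ba(\m,t)=\m\cdot\bb_\ba(t)+\eps\,\tilde q_\ba(\m,t),
\end{equation}
for some $d$. Here $\tilde q_\ba$ is a polynomial in $\m$ of degree at most two that vanishes at $\boldsymbol0$. If $\m\in\Lambda$ and $\m+\ba\notin\Lambda$, then $q_\ba(\m,t)=0$. When enough moments are finite, It\^o's formula gives
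\begin{equation}\label{hier}
\dot\mu_\m=\sum_\ba q_\ba(\m,t)\,\mu_{\m+\ba}.
\end{equation}

Derivative matching of order $M$ replaces a moment that is not retained by
\begin{equation}\label{dm}
\phi_\m(\bmu)=\prod_{\p\in\Zp^n,\ |\p|\le M}\mu_\p^{\alpha_\p(\m)},\qquad
\alpha_\p(\m)=\binom{M-\sum_im_i}{M-|\p|}\prod_{i=1}^n\binom{m_i}{p_i}.
\end{equation}
The $\alpha_\p$ are the Lagrange basis polynomials of degree $M$ for the nodes $\{\p\in\Zp^n:|\p|\le M\}$ \cite{nic}, and they are integer valued on $\Z^n$. Interpolation reproduces $\binom\m\bk$ for $|\bk|\le M$, so $\binom\m\bk=\sum_\p\alpha_\p(\m)\binom\p\bk$. This is the triangular system that defines the exponents in \cite{sh11,source}. Thus \eqref{dm} is the usual closure, and it amounts to polynomial extrapolation of $\log\mu_\m$ in the index $\m$. In particular, for positive moments, Newton's interpolation formula gives
\begin{equation}\label{defect}
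\phi_\m(\bmu)=\mu_\m\exp\big(-(\Delta^\m\log\mu)(\boldsymbol0)\big),\qquad \m\in\Zp^n,\quad|\m|=M+1.
\end{equation}

Negative Fourier indices can be treated in two ways.
\begin{itemize}
\item The \emph{two-sided} closure, used for the pendulum in \cite{source}, retains $\cG=\{\m\in\Lambda:|\m|\le M\}$. It applies \eqref{dm} separately in each orthant, after reflection. The definitions agree on common faces, because $\alpha_\p(\m)=0$ when $m_i=0<p_i$.
\item The \emph{one-sided} closure retains $\cG=\{\m\in\Zp^n:|\m|\le M\}$ and applies \eqref{dm} to every $\m\in\Lambda$.
\end{itemize}
The two coincide when there are no angles. In both cases $\phi_\m(\bmu)=\mu_\m$ on $\cG$, and the closed equations are
\begin{equation}\label{closed}
\dot\nu_\m=\sum_\ba q_\ba(\m,t)\,\phi_{\m+\ba}(\bnu),\qquad\nu_\m(0)=\mu_\m(0),\qquad\m\in\cG.
\end{equation}
A solution is understood to have no vanishing denominator. We measure its error by
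\[
\err_M(t)=\max_{\m\in\cG}\big|\nu_\m(t)/\mu_\m(t)-1\big|.
\]
For a function $E$ on $\cG$, let $\hat E$ be its extension to $\Lambda$ by the interpolation just described. Since $|\binom uv|\le2^{|u|+v}$ for integers $u$ and $v\ge0$,
\begin{equation}\label{leb}
|\hat E(\m)|\le C^M\max_\cG|E|,\qquad|\m|\le M+d.
\end{equation}

\section{Error of the Derivative Matching Closure}

Let $\bar\x(t)$ solve \eqref{sde} with $\eps=0$, and let $\bar\z(t)$ be the corresponding value of $\z$. We use the following assumptions on a time interval.
\begin{itemize}
\item[(A1)] $\bar\x$ is bounded, and each $|\bar z_i|$ is bounded away from zero.
\item[(A2)] There is $B\ge1$ such that $\sup_t\langle\|\z(t)\|^p\rangle\le B^p$ whenever $1\le p\le1/(B\eps)$.
\end{itemize}
For a bounded trajectory, (A1) can always be arranged by translating the non-angular coordinates before closing. Remark 1 gives a simple test for (A2). This assumption also justifies \eqref{hier} for $|\m|\le c/\eps$.

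\begin{theorem}\label{main}
In each case below there are $c,C>0$ such that, for all $\eps>0$ and all integers $1\le M\le c/\eps$, the closed equations \eqref{closed} have a unique solution on the interval $I$, and
\begin{equation}\label{bound}
\sup_{t\in I}\err_M(t)\le(CM\eps)^M.
\end{equation}
\begin{itemize}
\item[(a)] (A1) and (A2) hold on $I=[0,T]$, and either closure is used.
\item[(b)] The system is autonomous, (A1) and (A2) hold on $[0,\infty)$, and $\bar\x(t)$ converges to an equilibrium $\x_*$ whose Jacobian $D\f(\x_*)$ is Hurwitz. The one-sided closure is used, and $I=[0,e^{c/\eps}]$.
\item[(c)] The assumptions of (b) hold and there are no angles. The process stays in a fixed closed set, all of whose points are attracted to $\x_*$ by the noise-free flow. Here $I=[0,\infty)$.
\end{itemize}
In particular, for small enough $c'>0$ and $\eps\le c'$, the order $M=\lfloor c'/\eps\rfloor$ gives relative error at most $e^{-c'/(2\eps)}$ throughout $I$.
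\end{theorem}

The proof has two parts. We first show that $\log\mu_\m$ is exponentially close to a holomorphic function of $\m$ on a ball of radius $c/\eps$, so that extrapolation is accurate. We then show that the closed equations amplify this error by at most $C^M$. Note that $1\le M\le c/\eps$ forces $\eps$ to be small.

\subsection{Logarithms of the exact moments}

\begin{lemma}\label{tube}
In each case of Theorem \ref{main} and for each $r>0$, there is $c>0$ such that, for small $\eps$ and all $\tau\in I$,
\[
\Pr\Big(\sup_{t_0\le t\le\tau}\|\x(t)-\bar\x(t)\|\ge r\Big)\le e^{-c/\eps},\qquad t_0:=\max(0,\tau-1/\eps).
\]
\end{lemma}

\begin{proof}
We use a standard consequence of the exponential martingale and Gronwall inequalities \cite{fw}. Fix a finite time interval and a compact set of initial states whose noise-free orbits stay bounded on it. Then the process stays within any fixed distance of its noise-free orbit, except with probability $e^{-c_0/\eps}$. This proves case (a).

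In case (b), choose a closed Lyapunov ellipsoid $U$ about $\x_*$ of diameter less than $r/2$. It is forward invariant, and the time-one flow maps it into its interior. Choose $T_1$ with $\bar\x(T_1)$ in this interior. Up to exponentially small probability, the process stays within $r$ of $\bar\x$ on $[0,T_1]$ and ends in $U$. Likewise, from any point of $U$, it stays within $r/2$ of $U$ for one unit of time and ends in $U$. A union bound over $e^{c/\eps}$ steps, with $c$ small, proves the claim.

In case (c), (A2) gives $\Pr(\|\x(t)\|>2B)\le2^{-1/(B\eps)}$ for every $t$. By compactness, the flow carries all points of the given closed set with norm at most $2B$ into the interior of $U$ in a fixed time $T_2\ge T_1$. If $t_0\ge T_2$, it follows that $\x(t_0)\in U$ up to exponentially small probability, and we take a union bound over $\lceil1/\eps\rceil$ steps. If $t_0<T_2$, case (b) applies.
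\end{proof}

For a power series $S=\sum_\bk S_\bk\bxi^\bk$, put $\|S\|_0=\sum|S_\bk|$ and $\|S\|_i=\sum|\bk|^i|S_\bk|$ for $i\ge1$. The norm $\|\cdot\|_0$ is submultiplicative, and
\[
\|SS'\|_1\le\|S\|_1\|S'\|_0+\|S\|_0\|S'\|_1,\qquad\|\partial_lS\|_i\le\|S\|_{i+1}.
\]
Let $\Pi_N$ discard the terms of degree above $N$. Call a vector field $\F$ \emph{$\gamma$-dissipative} if
\[
F_l=-\lambda_l\xi_l+\tilde F_l,\qquad\tilde F_l(\boldsymbol0)=0,\qquad\operatorname{Re}\lambda_l\ge\|\tilde F_l\|_1+\gamma\quad\text{for all }l.
\]
A Hurwitz linear field is $2\gamma$-dissipative for some $\gamma>0$ in suitable complex coordinates: use a Jordan form with small off-diagonal entries.

\begin{lemma}\label{diss}
Let $\F$ be $\gamma$-dissipative at each time. If polynomials $S,H$ of degree at most $N$ satisfy $\dot S=\Pi_N(\F\cdot\nabla S)+H$, then for almost every $t$,
\[
\tfrac{d}{dt}\|S\|_i\le-\gamma\|S\|_{i+1}+\|H\|_i,\qquad i=0,1.
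\]
\end{lemma}

\begin{proof}
We have $\F\cdot\nabla\bxi^\bk=-(\sum_lk_l\lambda_l)\bxi^\bk+\sum_lk_l\bxi^{\bk-\be_l}\tilde F_l$. Nonzero multi-indices satisfy $|\bk|+|\bk'|-1\le|\bk||\bk'|$. Hence the last sum has $\|\cdot\|_i$ at most $|\bk|^i\sum_lk_l\|\tilde F_l\|_1$. The coefficient $S_\bk$ therefore contributes at most $-\gamma|\bk|^{i+1}|S_\bk|$ to the derivative. Now sum over $\bk$.
\end{proof}

Near the noise-free trajectory, define $\ell_i(\x)=jx_i$ for angles and $\ell_i(\x)=\log x_i$ otherwise, with a fixed continuous branch. Then $\z^\m=e^{\m\cdot\bl(\x)}$.

\begin{lemma}\label{holo}
In each case of Theorem \ref{main}, for small $\eps$ and every $\tau\in I$, there is a function $P(\cdot,\tau)$ holomorphic on $\{\m\in\mathbb C^n:|\m|\le c/\eps\}$ such that, on this ball,
\begin{align}
|P(\m,\tau)-\m\cdot\bl(\bar\x(\tau))|&\le C\eps|\m|(1+|\m|),\label{P1}\\
|\mu_\m(\tau)e^{-P(\m,\tau)}-1|&\le e^{-c/\eps}\qquad\text{if }\m\in\Lambda.\label{P2}
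\end{align}
\end{lemma}

\begin{proof}
We construct an approximate solution $e^S$ of the backward Kolmogorov equation.

{\it Coordinates.} Write $\x=\bar\x(t)+r(t)\V\bxi$, with $r(t)=r_0e^{\Gamma(\min(t,T_0)-T_0)}$. The drift of $\bxi$ is
\[
\F=-(\dot r/r)\bxi+r^{-1}\V^{-1}\big(\f(\bar\x+r\V\bxi,t)-\f(\bar\x,t)\big).
\]
The second term vanishes at $\boldsymbol0$ and equals $\V^{-1}D\f(\bar\x,t)\V\bxi+O(r)$ in $\|\cdot\|_1$. In case (a), let $\V$ be the identity and $T_0=T$. In the other cases, choose $\V$ to make the linearization at $\x_*$ $2\gamma$-dissipative, and take $T_0$ large. For $r_0$ small and $\Gamma$ large, $\F$ is then $\gamma$-dissipative at all relevant times. By (A1), we may also assume that the components of $\bl(\bar\x+r\V\bxi)$ have bounded $\|\cdot\|_0$ and $\|\cdot\|_1$. Note that $r$ is bounded below.

In these coordinates, applying the space-time generator to $e^S$ and dividing by $e^S$ gives $\partial_tS+\F\cdot\nabla S+\cN[S]$, where
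\[
\cN[S]=\frac\eps2\sum_{i,l}G_{il}\,(\partial_i\partial_lS+\partial_iS\,\partial_lS).
\]
The $G_{il}$ are polynomial or entire in $\bxi$, with $\|G_{il}\|_0+\|G_{il}\|_1\le C$. If $S$ has degree at most $N\ge1$, it follows that
\begin{equation}\label{N}
\|\cN[S]\|_0\le C\eps(1+\|S\|_1)\|S\|_2,\qquad\|\cN[S]\|_1\le C\eps(N+\|S\|_1)\|S\|_2.
\end{equation}

{\it Construction.} Let $N=\lfloor c_1/\eps\rfloor$. Solve, backward from $\tau$, the finite system of ODEs
\[
-\partial_tS=\Pi_N(\F\cdot\nabla S+\cN[S]),\qquad S(\tau)=\Pi_N\big[\m\cdot\bl(\bar\x(\tau)+r(\tau)\V\bxi)\big].
\]
Choose $c_1$ so small that $\|\cN[S]\|_1\le\frac\gamma2\|S\|_2$ whenever $\eps\|S\|_1\le c_1$. If $|\m|\le c/\eps$ with $c$ small, the latter condition holds strictly at time $\tau$. By Lemma \ref{diss}, $\|S\|_1$ then decreases in reversed time at a rate of at least $\frac\gamma2\|S\|_2\ge\frac\gamma2\|S\|_1$. Consequently the solution exists on $[0,\tau]$, and
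\begin{equation}\label{S}
\|S(t)\|_1+\int_0^t\|S(s)\|_2\,ds\le C|\m|e^{-\gamma(\tau-t)/2}.
\end{equation}
Let $P(\m,\tau)$ be the constant coefficient $S_{\boldsymbol0}(0)$. It is holomorphic in $\m$, since the ODEs are polynomial and their terminal data are linear in $\m$. Because $\F(\boldsymbol0)=\boldsymbol0$, we have $|\dot S_{\boldsymbol0}|\le\|\cN[S]\|_0$. Thus \eqref{N} and \eqref{S} give \eqref{P1}, as well as
\begin{equation}\label{S0}
\|S(t)-P\|_0\le C|\m|e^{-\gamma(\tau-t)/2},\qquad\|S(t)\|_0\le C|\m|.
\end{equation}

{\it Comparison with the moment.} Let $\m\in\Lambda$ be nonzero; the case $\m=\boldsymbol0$ is trivial. On $\|\bxi\|_\infty\le1/2$, the residual $(1-\Pi_N)(\F\cdot\nabla S+\cN[S])$ is at most $C2^{-N}\|S\|_2$. On the same set, $|S(\tau)-\m\cdot\bl|\le C|\m|2^{-N}$.

On the event $\|\bxi(t_0)\|_\infty<1/2$, apply Dynkin's formula to $e^S$ from $t_0$ until $\|\bxi\|_\infty\ge1/2$ or time $\tau$ is reached. By \eqref{S} and \eqref{S0}, the expectation changes by at most $e^{C|\m|}2^{-N}$. The starting value is $e^P$ if $t_0=0$, and is within $e^{C|\m|-\gamma/(2\eps)}$ of $e^P$ otherwise. By Lemma \ref{tube}, outside an event of exponentially small probability, $\|\bxi\|_\infty<1/2$ throughout $[t_0,\tau]$. The final value is then within $e^{C|\m|}2^{-N}$ of $\z(\tau)^\m$. On the exceptional event, we bound $e^S$ by \eqref{S0}, and the contribution of $\z(\tau)^\m$ by (A2) and the Cauchy--Schwarz inequality.

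Altogether, $|\mu_\m(\tau)-e^P|\le e^{C|\m|-c_2/\eps}$ for some $c_2>0$. Since $|P|\le C|\m|$, this gives \eqref{P2} after decreasing $c$.
\end{proof}

\subsection{Stability of the closed equations}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\kappa=(M\eps)^M$, and write $O_M(u)$ for a quantity bounded by $C^Mu$. Throughout, $M\eps$ is below a sufficiently small constant.

{\it Step 1: Consistency.} By \eqref{P1}, $|P|\le C/\eps$ on a ball of radius $c/\eps$. By Cauchy's estimate, on $|\m|\le M+d$ the function $P$ differs from its Taylor polynomial of degree $M$ by at most $C\eps^{-1}(C(M+d)\eps)^{M+1}=O_M(\kappa)$. Also $e^{-c/\eps}\le M!(\eps/c)^M=O_M(\kappa)$. Interpolation reproduces the Taylor polynomial in every orthant, and the exponents in \eqref{dm} are integers. Hence \eqref{leb} and \eqref{P2} give
\begin{equation}\label{cons}
\phi_\m(\bmu)=\mu_\m e^{O_M(\kappa)},\qquad\m\in\Lambda,\quad|\m|\le M+d.
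\end{equation}

{\it Step 2: The error equation.} Write $\nu_\m=\mu_\m e^{E(\m)}$ on $\cG$. Then $E=0$ initially, and $E(\boldsymbol0)=0$ at all times. We work up to the first time at which $\max|E|=\sqrt\kappa$. By \eqref{cons}, $\phi_\m(\bnu)=\mu_\m\exp(\hat E(\m)+O_M(\kappa))$. Equations \eqref{hier} and \eqref{closed} give
\[
\dot E(\m)=\sum_\ba q_\ba(\m,t)\frac{\mu_{\m+\ba}}{\mu_\m}\Big(e^{\hat E(\m+\ba)-E(\m)+O_M(\kappa)}-1\Big).
\]
By \eqref{leb}, the exponent is $O_M(\sqrt\kappa)$. Expanding it and using \eqref{P2}, we obtain
\begin{equation}\label{lin}
\dot E=\cA(t)E+O_M(\kappa),\qquad(\cA E)(\m)=\sum_\ba w_\ba(\m)\big(\hat E(\m+\ba)-E(\m)\big),
\end{equation}
where $w_\ba(\m)=q_\ba(\m,t)e^{P(\m+\ba,t)-P(\m,t)}$. On a polydisc of radius $R$, with $1\le R\le c/\eps$, \eqref{P1} and Cauchy's estimate give $\nabla P=\bl(\bar\x)+O(\eps R)$. On that polydisc, therefore,
\begin{equation}\label{w}
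w_\ba(\m)=\bar\z^\ba\,\bb_\ba\cdot\m+O(\eps R^2).
\end{equation}

In the maximum norm, \eqref{leb} only gives $\|\cA\|\le C^M$, which is too weak. For each closure we construct a norm, within a factor $C^M$ of the maximum norm, in which
\begin{equation}\label{A}
\|\cA(t)\|\le CM.
\end{equation}
We use the following consequence of Taylor expansion. If multiplication by each $m_i$ has norm at most $R/2$, then multiplication by a holomorphic function has norm at most $2^n$ times its supremum on the polydisc of radius $R$. We also use the identity
\begin{equation}\label{mult}
\Delta^\bk(m_iE)(\boldsymbol0)=k_i\big(\Delta^\bk E(\boldsymbol0)+\Delta^{\bk-\be_i}E(\boldsymbol0)\big).
\end{equation}

{\it Step 3: The two-sided closure.} For a function $H$ on $\Z^n$ and $\bs\in\{\pm1\}^n$, let $H^\bs_\bk$ be the difference $\Delta^\bk$ at $\boldsymbol0$ of $\m\mapsto H(s_1m_1,\dots,s_nm_n)$. Put
\[
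\|H\|=\sum_\bs\sum_{\bk\in\Zp^n}2^{-|\bk|}|H^\bs_\bk|.
\]
Extend $\hat E$ evenly in the non-angular indices, and set $\|E\|=\|\hat E\|$. Only differences with $|\bk|\le M$ occur, so this norm is within $C^M$ of the maximum norm. Restricting any $H$ to $\cG$ increases its norm by a factor of at most $2^n$.

Consider the shift $\tilde H(\m)=H(\m+\be_i)$. Its differences satisfy
\[
\tilde H^\bs_\bk=H^\bs_\bk+H^\bs_{\bk+\be_i}\quad(s_i=1),\qquad
\tilde H^\bs_{\bk+\be_i}=H^\bs_\bk-\tilde H^\bs_\bk\quad(s_i=-1).
\]
The second recursion starts at $k_i=0$, where the value is the same as in the adjacent orthant with $s_i=1$. Summing against the geometric weights gives $\|\tilde H\|\le9\|H\|$. The opposite shift obeys the same bound by symmetry. By \eqref{mult}, multiplication by $m_i$ on $\cG$ has norm at most $2M$. By \eqref{w} with $R=4M$, multiplication by $w_\ba$ has norm at most $CM$. This proves \eqref{A}.

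{\it Step 4: The one-sided closure.} Identify $E$ with the polynomial $\sum_{|\bk|\le M}\Delta^\bk E(\boldsymbol0)\bu^\bk/\bk!$. Then $\Delta_i$ acts as $\partial/\partial u_i$, and the shift by $\ba$ acts as $(1+\Delta)^\ba=\prod_i(1+\Delta_i)^{a_i}$. Negative powers make sense because $\Delta_i$ is nilpotent. By \eqref{mult}, multiplication by $m_i$ acts as $\Pi_Mu_i(1+\Delta_i)$.

Let $\J(t)=\sum_\ba\bar\z^\ba\,\bb_\ba\ba^\top$. In the coordinates $\boldsymbol y=\bl(\x)$, the noise-free system is $\dot{\boldsymbol y}=\sum_\ba\bb_\ba e^{\ba\cdot\boldsymbol y}$, and $\J(t)$ is its Jacobian along the trajectory. In cases (b) and (c), $\J(t)$ thus converges to a matrix similar to $D\f(\x_*)$. Choose $\W$, $\gamma>0$ and $T_3$ so that the field $\W^{-1}\J(t)^\top\W\bxi$ is $\gamma$-dissipative for $t\ge T_3$. In case (a), let $\W$ be the identity.

Substitute $\bu=\rho M\W\bxi$, where $\rho$ is a large constant, and use the norms $\|E\|_i$ in the variable $\bxi$. Since $1\le M^{|\bk|}/\bk!\le e^{nM}$ for $|\bk|\le M$, the norm $\|E\|_0$ is within $C^M$ of the maximum norm once $\rho$ is fixed. With constants independent of $\rho$,
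\[
\|\Delta_iE\|_0\le\frac{C}{\rho M}\|E\|_1\le\frac C\rho\|E\|_0,\qquad\|u_iE\|_0\le C\rho M\|E\|_0.
\]
Hence multiplication by $m_i$ has norm at most $C\rho M$, and multiplication by the remainder in \eqref{w} has norm at most $C\eps\rho^2M^2$. Expanding in powers of $\Delta$ gives, for large $\rho$,
\begin{align*}
\big\|((1+\Delta)^\ba-1)E\big\|_0&\le\frac{C}{\rho M}\|E\|_1,\\
\big\|\big[(1+\Delta_i)((1+\Delta)^\ba-1)-\ba\cdot\Delta\big]E\big\|_0&\le\frac{C}{\rho^2M}\|E\|_1.
\end{align*}
Inserting these bounds and \eqref{w} in the definition of $\cA$, we find
\begin{equation}\label{key}
\big\|\cA E-(\W^{-1}\J^\top\W\bxi)\cdot\nabla_{\bxi}E\big\|_0\le C\big(\rho^{-1}+\rho M\eps\big)\|E\|_1.
\end{equation}
As $\|E\|_1\le M\|E\|_0$, this proves \eqref{A}.

In cases (b) and (c), first fix $\rho$ large and then take $M\eps$ small, so that the right side of \eqref{key} is at most $\frac\gamma2\|E\|_1$. Since $E(\boldsymbol0)=0$, we have $\|E\|_1\ge\|E\|_0$. Lemma \ref{diss} and \eqref{lin} now give
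\begin{equation}\label{late}
\tfrac d{dt}\|E\|_0\le-\tfrac\gamma2\|E\|_0+C^M\kappa,\qquad t\ge T_3.
\end{equation}

{\it Step 5: Conclusion.} On a fixed interval, \eqref{lin}, \eqref{A} and Gronwall's inequality give $\max|E|\le C_1^M\kappa$. In cases (b) and (c), \eqref{late} extends this to all of $I$, with a larger $C_1$. If $C_1^2M\eps<1$, then $C_1^M\kappa<\sqrt\kappa$, so the threshold in Step 2 is never reached. On compact subintervals of $I$, all $\nu_\m$ therefore stay bounded and away from zero. The solution continues uniquely throughout $I$ and satisfies \eqref{bound}.
\end{proof}

\begin{remark}
Let primes denote the non-angular rows. Suppose that $\x'\cdot\f'\le C-\gamma\|\x'\|^2$ and $\|\g'\|\le C(1+\|\x'\|)$, for some real $\gamma$. For $Y=1+\|\x'\|^2$ and $p\ge1$, we get $\cL Y^p\le pY^{p-1}(C-2\gamma Y+C\eps pY)$. This gives (A2) on finite intervals, and on $[0,\infty)$ if $\gamma>0$.

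Both examples in \cite{source} pass this test. At small noise, and after a translation that ensures (A1), case (a) covers the forced Van der Pol oscillator and the pendulum. Case (b) covers pendulum trajectories that settle at the hanging position. The theorem does not cover untranslated coordinates as they pass through zero. $\blacksquare$
\end{remark}

\subsection{Reaction networks}

Derivative matching was first designed for jump processes. For a network with finitely many reactions in a volume $1/\eps$, the concentrations have generator
\begin{equation}\label{crn}
\cL h(\x)=\eps^{-1}\sum_s\lambda_s(\x,\eps)\big(h(\x+\eps\bzeta_s)-h(\x)\big).
\end{equation}
We assume that the process is non-explosive and that the rates $\lambda_s$ are polynomial in $(\x,\eps)$, as in mass-action kinetics. We take $\eps$ such that $\x_0/\eps$ is an integer vector. Since \eqref{dm} commutes with rescaling the state, counts and concentrations have the same relative error.

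\begin{theorem}
Theorem \ref{main} holds for \eqref{crn}, under the same assumptions, with $\f=\sum_s\lambda_s(\x,0)\bzeta_s$.
\end{theorem}

\begin{proof}
The form of the generator was used in three places.

First, the finite-time estimate quoted in Lemma \ref{tube} also holds for \eqref{crn}; see \cite[Sec.~4]{dn}.

Second, in Lemma \ref{holo}, put $D_s=\bzeta_s\cdot\nabla_{\x}$ and $\delta_s=e^{\eps D_s}-1$. Then
\[
\cN[S]=\sum_s\Big[\eps^{-1}\lambda_s(\x,\eps)\big(e^{\delta_sS}-1-\eps D_sS\big)+\big(\lambda_s(\x,\eps)-\lambda_s(\x,0)\big)D_sS\Big].
\]
If $S$ has degree at most $N\le1/\eps$, the exponential series gives
\[
\|\delta_sS\|_i\le C\eps\|S\|_{i+1},\qquad\|\delta_sS-\eps D_sS\|_i\le C\eps^2\|S\|_{i+2}.
\]
For bounded $\|H\|_0$ and $i=0,1$, we also have $\|e^H-1-H\|_i\le C\|H\|_0\|H\|_i$. Thus \eqref{N} holds whenever $\eps\|S\|_1\le1$, which is all that was used. At the stopping time, $\bxi$ overshoots by $O(\eps)$. It remains in the unit polydisc, where \eqref{S0} bounds $S$.

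Third, for $|\m|\le M$, equation \eqref{gen} becomes
\[
\cL\x^\m=\sum_s\sum_{1\le|\bk|\le M}\binom\m\bk\eps^{|\bk|-1}\bzeta_s^\bk\,\lambda_s(\x,\eps)\,\x^{\m-\bk}.
\]
Only moments of order at most $M+d$ occur, for a fixed $d$. The terms with $|\bk|=1$ have the form \eqref{gen}. Each $\bk$ with $|\bk|\ge2$ contributes a bounded number of terms, with shifts $|\ba|\le|\bk|+d$. Since $\nabla P$ is bounded, their weights $w_\ba$ are at most $\eps^{-1}(C\eps R)^{|\bk|}$ on a polydisc of radius $R\in[M,c/\eps]$. These bounds sum to at most $C\eps R^2$, so \eqref{lin} still holds. In Step 4, the shifts satisfy
\[
\|((1+\Delta)^\ba-1)E\|_0\le C^{|\bk|}\|E\|_1/(\rho M).
\]
With $R=C\rho M$, all the additional terms contribute at most $C\rho M\eps\|E\|_1$. Hence \eqref{key}, and the rest of the proof, are unchanged.
\end{proof}

\section{Sharpness and Divergence}

We now test Theorem \ref{main} on three SDEs, each driven by one scalar Wiener process. The first attains the rate \eqref{bound}. The second shows that the restriction $M\le c/\eps$ has the right scale. The third diverges along all large orders. In each example, a subsystem has exactly closed moment equations. Its retained moments are therefore computed without error, and \eqref{defect} can be evaluated.

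\subsection{A system attaining the error bound}

\begin{theorem}
The system
\[
dx_1=\sqrt\eps\,dw_t,\qquad dx_2=\sqrt\eps\,x_2\,dw_t,\qquad dx_3=x_1x_2\,dt,\qquad\x_0=(1,1,1),
\]
satisfies (A1) and (A2) on $[0,1]$. There is $c>0$ such that $\err_M(1)\ge(cM\eps)^M$ for $1\le M\le c/\eps$.
\end{theorem}

\begin{proof}
Assumption (A1) is clear. Since $x_1$ is Gaussian and $x_2$ is lognormal, (A2) follows from H\"older's inequality. The moment equations of $(x_1,x_2)$ are closed, and give
\[
\langle x_2^k\rangle=e^{\eps t\binom k2},\qquad\langle x_1x_2^k\rangle=(1+k\eps t)e^{\eps t\binom k2}.
\]
Use \eqref{defect} and the identity $\log(1+kv)=\int_0^\infty(1-e^{-kvu})e^{-u}\,du/u$. The closure multiplies $\langle x_1x_2^M\rangle$ by $\exp((-1)^MQ(t))$, where
\[
Q(t)=\int_0^\infty(1-e^{-\eps tu})^Me^{-u}\,\frac{du}u.
\]
Integrating the equation for $\langle x_2^{M-1}x_3\rangle$ yields
\[
e^{-\eps\binom{M-1}2}\nu_{(0,M-1,1)}(1)=1+\int_0^1(1+M\eps t)\,e^{(M-1)\eps t}\,e^{(-1)^MQ(t)}\,dt.
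\]
The exact moment obeys the same formula with $Q=0$, and the right side is then at most $1+2e$ for $M\eps\le1$. Since $Q$ is nonnegative and increasing, the relative error is at least $c(1-e^{-Q(1/2)})$. Restricting the integral to $u\in[M,M+1]$ gives $Q(1/2)\ge e^{-M-1}(M\eps/4)^M/(M+1)$.
\end{proof}

\subsection{A stable quadratic system}

Consider
\begin{equation}\label{quad}
dx_1=(1-x_1)\,dt+\sqrt\eps\,dw_t,\qquad dx_2=\big((x_1-2)x_2+x_1^2\big)\,dt,\qquad\x_0=(1,1).
\end{equation}

\begin{theorem}\label{div}
All moments of \eqref{quad} are finite, and Theorem \ref{main}(c) applies to it. However, for every $T>0$ there is $C$ with the following property. If $0<\eps\le1$ and $M\ge C/\eps$ is even, then either the closed equations have no solution on $[0,T]$, or their value for $\langle x_2(T)\rangle$ is at least $\exp(e^{M/2})$.
\end{theorem}

The cause is a tiny alternating component in the logarithms of Gaussian moments, which extrapolation multiplies by about $2^M$.

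\begin{lemma}\label{gauss}
Let $Z$ be standard normal, $\beta\ge1$ and $h_k=\langle(1+Z/\beta)^k\rangle$. There is an absolute constant $C$ such that, for $K\ge2$,
\[
(-1)^K(\Delta^K\log h)(0)\ge2^K\exp\big(-2\beta\sqrt{K+1}-\beta^2/2\big)-C\beta^2.
\]
\end{lemma}

\begin{proof}
For $s>0$ put $\psi_s(b)=\int_0^\infty u^{s-1}e^{-bu-u^2/2}du$. Define
\[
\eta_k=\frac{\psi_{k+1}(\beta)}{\psi_{k+1}(-\beta)},\qquad\Phi(s)=\log\frac{\psi_s(-\beta)}{\psi_s(0)}.
\]
Split the Gaussian integral at zero, and use $\psi_s(0)=2^{s/2-1}\Gamma(s/2)$. Up to an affine function of $k$,
\begin{equation}\label{split}
\log h_k=(-1)^k\operatorname{artanh}\eta_k+\tfrac12\log(1-\eta_k^2)+\Phi(k+1)+\log\Gamma\big(\tfrac{k+1}2\big).
\end{equation}

The function $\psi_s$ is positive, decreasing, and solves $\psi''-b\psi'=s\psi$. Consider the Ornstein--Uhlenbeck process with generator $\partial_b^2-b\partial_b$. By optional stopping, its passage time $\sigma$ from $b$ down to $b'$ satisfies $\langle e^{-s\sigma}\rangle=\psi_s(b)/\psi_s(b')$. We use this to bound the differences of the second and third terms in \eqref{split}.

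The sequence $\eta_k$ consists of the moments of a positive measure on $[0,1]$. So does $-\log(1-\eta_k^2)=\sum_{l\ge1}\eta_k^{2l}/l$. All differences of the latter are thus bounded in modulus by $-\log(1-\eta_0^2)$. This is at most $C$, because $\eta_0=\Pr(Z>\beta)/\Pr(Z>-\beta)<1/2$.

The passage time from $0$ to $-b$ has independent increments in $b$, by the strong Markov property. It is stochastically continuous in $b$, by the formula above. It is therefore infinitely divisible \cite[Sec.~9]{sato}, and $\Phi(s)=\delta s+\int_0^\infty(1-e^{-su})\,\Xi(du)$ with $\delta\ge0$ and $\Xi\ge0$. It follows that $|\Delta^K\Phi(1)|\le\Phi(1)\le\beta^2/2+\log2$.

Since $(\log\Gamma)''$ is completely monotone, the $K$th difference of the fourth term in \eqref{split} is bounded in modulus by its second difference, a constant.

The first term contributes $\sum_k\binom Kk\operatorname{artanh}\eta_k\ge2^K\eta_K$ to $(-1)^K\Delta^K\log h$. To bound $\eta_K$, note that $\bar u=-\psi_s'(b)/\psi_s(b)$ is the mean of the density proportional to $u^{s-1}e^{-bu-u^2/2}$. The differential equation and Jensen's inequality give $\bar u^2+b\bar u\le s$, so $\bar u\le\sqrt s+\max(-b,0)$. Integrating over $b\in[-\beta,\beta]$ gives $\log\eta_K\ge-2\beta\sqrt{K+1}-\beta^2/2$.
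\end{proof}

We also need an elementary comparison. Suppose that $X_0,\dots,X_{M-1}$ and $Y$ are nonnegative, and that $\omega\ge0$. Suppose further that $\dot X_k\ge-\omega X_k+X_{k+1}$ for $k<M-1$, and $\dot X_{M-1}\ge-\omega X_{M-1}+Y$. Repeated integration gives
\begin{equation}\label{chain}
X_0(T)\ge e^{-\omega T}\int_0^T\frac{(T-t)^{M-1}}{(M-1)!}\,Y(t)\,dt.
\end{equation}

\begin{proof}[Proof of Theorem \ref{div}]
The noise-free system has the globally attracting equilibrium $(1,1)$, with Hurwitz Jacobian. The state $x_1(t)$ is Gaussian with mean $1$ and variance $v(t)=\eps(1-e^{-2t})/2$. Moreover,
\[
x_2(t)=R_{0,t}+\int_0^tR_{s,t}\,x_1(s)^2\,ds,\qquad R_{s,t}=\exp\int_s^t(x_1(u)-2)\,du.
\]
The exponent is Gaussian with mean $-(t-s)$ and variance at most $\eps(t-s)$. Hence $\langle R_{s,t}^{2p}\rangle^{1/(2p)}\le e^{-(1-p\eps)(t-s)}$. By H\"older's inequality, all moments are finite and (A2) holds on $[0,\infty)$. This proves the first assertion.

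Let $h_k=\langle x_1^k\rangle\ge1$ and $X_k=\nu_{(k,1)}$. The closed equations compute $h_0,\dots,h_M$ exactly. For $0\le k\le M-1$, they also give
\begin{equation}\label{X}
\dot X_k=-(k+2)X_k+kX_{k-1}+\eps\binom k2X_{k-2}+X_{k+1}+h_{k+2},
\end{equation}
where $X_M$ and $h_{M+1}$ are replaced by their closures. These closures are monomials in $X_0,\dots,X_{M-1}$ and $h_0,\dots,h_M$. Thus $X_k\ge e^{-(k+2)t}>0$ as long as the solution exists. Inequality \eqref{chain} applies with $\omega=M+1$ and with $Y$ the closure of $h_{M+1}$.

Since $M$ is even, \eqref{defect} gives $\log Y\ge(-1)^{M+1}(\Delta^{M+1}\log h)(0)$. For $t\in[T/4,T/2]$, the number $\beta=v(t)^{-1/2}$ satisfies $1\le\beta^2\le C_T/\eps$. As $\log2>1/2$, Lemma \ref{gauss} gives $\log Y\ge2e^{M/2}$ on this interval, once $M\ge C/\eps$ with $C$ large. Increasing $C$ if necessary, we conclude that
\[
X_0(T)\ge e^{-(M+1)T}\,\frac{(T/2)^{M-1}}{(M-1)!}\,\frac T4\,\exp(2e^{M/2})\ge\exp(e^{M/2}).\qedhere
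\]
\end{proof}

\subsection{A trigonometric system}

One might hope to avoid divergence by using odd orders, or by requiring the non-angular states to be positive. The following system rules out both remedies for the two-sided closure:
\begin{equation}\label{trig}
\begin{aligned}
d\theta&=\sqrt\eps\,dw_t,& dy&=\sqrt\eps\,y\,dw_t,\\
du&=\sqrt\eps\,(y-u+\tfrac54)\,dw_t,\qquad& dx&=2(1+\cos\theta)(x+u)\,dt,
\end{aligned}
\end{equation}
with $(\theta,y,u,x)(0)=(0,1,\frac94,1)$. Here $y=e^{\theta-\eps t/2}$ and $u=\frac54+e^{-\eps t/2}\cosh\theta$. Thus $y$, $u$ and $x$ are positive, and all moments are finite. Assumption (A1) holds on finite intervals, and so does (A2) by Remark 1.

\begin{theorem}\label{divtrig}
For every $\eps,T>0$ there is $c=c(\eps,T)>0$ such that the following holds for all sufficiently large $M$. Either the two-sided closure of \eqref{trig} has no solution on $[0,T]$, or its value for $\langle x(T)\rangle$ is at least $\exp(c\,2^M)$.
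\end{theorem}

\begin{proof}
The moment equations of $(\theta,y,u)$ are closed. With $v=\eps t$,
\[
\langle e^{jk\theta}\rangle=e^{-k^2v/2},\qquad U_k:=\langle e^{jk\theta}u\rangle=e^{-k^2v/2}\big(\tfrac54+\cos kv\big).
\]
Let $X_k$ be the computed value of $\langle e^{jk\theta}x\rangle$. For $|k|\le M-1$,
\begin{equation}\label{XT}
\dot X_k=\big(2-\tfrac12\eps k^2\big)X_k+X_{k-1}+X_{k+1}+U_{k-1}+2U_k+U_{k+1},
\end{equation}
where $X_{\pm M}$ and $U_{\pm M}$ are replaced by their closures. As before, the $X_k$ are real and stay positive. Inequality \eqref{chain} applies with $\omega=\eps M^2/2$ and with $Y$ the closure of $U_M$. By \eqref{defect},
\[
Y=U_Me^{-D(v)},\qquad D(v)=\sum_{k=0}^M(-1)^{M-k}\binom Mk\log\big(\tfrac54+\cos kv\big).
\]
Since $\frac54+\cos\varphi=|1+\frac12e^{j\varphi}|^2$, expanding the logarithm gives
\[
D(v)=2\sum_{l\ge1}\frac{(-1)^{l-1}}{l\,2^l}\operatorname{Re}\big[(e^{jlv}-1)^M\big].
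\]
Fix an integer $L_0\ge2$ with $\pi/L_0\le\eps T/2$. Choose $L\in\{L_0,L_0+1\}$ with $L+M$ even, and put $v_0=\pi/L$. If $l$ is an odd multiple of $L$, its contribution to $D(v_0)$ is $-2^{M+1}/(l2^l)$. For every other $l$, we have $|e^{jlv_0}-1|\le2\cos(\pi/(2L))$. Therefore $D(v_0)\le-2^M/(L2^L)$ for large $M$.

The defining sum gives $|D'|\le2M2^M$, so $D\le D(v_0)+1$ on $[v_0-4^{-M},v_0]$. For large $M$, the corresponding times lie in $[0,T/2]$, where $U_M\ge\frac14e^{-\eps TM^2}$. Now \eqref{chain} yields
\[
X_0(T)\ge\exp\Big(\frac{2^M}{L2^L}-C(\eps,T)M^2\Big),
\]
which proves the theorem.
\end{proof}

\begin{remark}
This failure differs from the division by zero noted in \cite{source}. The subsystems \eqref{X} and \eqref{XT} determine the computed means by themselves, and their denominators never vanish. The proofs apply to these subsystems alone: their solutions either become infinite by time $T$ or obey the stated lower bounds. $\blacksquare$
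\end{remark}

\section{Conclusion}

Under (A1) and (A2), derivative matching has relative error at most $(CM\eps)^M$ on finite time intervals, for orders up to $c/\eps$. This holds for polynomial and trigonometric SDEs and for reaction networks. With the stability assumptions of Theorem \ref{main}, it holds for exponentially long times or for all time. In this class of systems, neither the rate nor the range of orders can be improved beyond constants. At a fixed noise level, raising the order need not lead to convergence.

Several questions remain. Our constants are not optimized, so the results give the scale of the safe orders rather than a numerical prescription. The divergence examples are SDEs, and we have not constructed one for a reaction network. It would also be useful to characterize the systems for which the closure does converge at fixed noise.

\end{document}
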